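\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\gho}{\mathit{gho}}
\newcommand{\nil}{\mathrm{null}}
\newcommand{\zip}{\mathrm{zip}}
\begin{document}

\title{The Shape of the Ghost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Content Analysis across Two Snapshots of the Heap}
\institute{}
\maketitle

\begin{abstract}
In the content analysis of Calvanese, Kotek, \v{S}imkus, Veith and Zuleger, a
description logic formula relates the current heap to a ghost copy of the initial
heap, but only the current heap is known to have a shape. We ask which shapes the
ghost heap may keep without loss of decidability. A shape is a class of finite heaps
definable in monadic second order logic. An $n$-zip consists of two disjoint trees
joined by $n$ disjoint edges, and a shape is narrow if, for some $n$, none of its
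heaps contains $n$ disjoint $n$-zips. For any two fixed narrow shapes, we prove that
finite satisfiability of two-variable logic with counting (thresholds in unary) over
two snapshots of these shapes is in NEXPTIME. This extends the known decidability
results for two forests to nested lists with owner pointers, nested cyclic lists, and
unranked trees with parent and sibling pointers. For every shape of bounded tree-width
which is not narrow, two snapshots are undecidable, already for the description logic,
once the shape may mark its zips by finitely many concepts. Narrowness is decidable
given a bound on the tree-width. With three snapshots, even nested lists with owner
pointers are undecidable.
\end{abstract}

\section{Introduction}\label{se:intro}

Many specifications of pointer programs compare two moments of an execution: a list
has kept its members, or every employee works for the same project as before.
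Calvanese, Kotek, \v{S}imkus, Veith and Zuleger~\cite{CKSVZ} verify such
specifications in two steps. A shape analysis supplies invariants in separation logic,
and these are strengthened by \emph{content} invariants in a description logic $\LL$.
To speak about the past, their memory structures hold a second snapshot, the
\emph{ghost} heap, which is a frozen copy of the initial heap.

The two snapshots are not treated alike. The ghost heap satisfies the initial shape
annotation throughout the run, but the verification conditions do not use this fact.
For the list segments of~\cite{CKSVZ} it could be added, because two-variable logic
with counting ($C^2$) is decidable over two forests~\cite{CW}. Many data structures,
however, are not forests. For a single snapshot this does no harm: $C^2$ can be
combined with any monadic second order (MSO) shape of bounded tree-width~\cite{KVZ}.
Two snapshots of bounded tree-width, on the other hand, may together form a grid.

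In this paper we ask \emph{for which shapes the ghost heap can keep its shape}. The
border lies strictly between forests and bounded tree-width, and it is given by one
kind of obstruction, which we call a \emph{zip}. A zip forces two connected sets of
cells to carry equally many marks. Two snapshots can chain many zips together and pass
the values of counters along the chain. Our main result is that nothing else goes
wrong.

\medskip\noindent
\textbf{Overview and Contributions:}
\begin{itemize}
\item In Section~\ref{se:logics} we define the \emph{narrow} shapes, those without many
disjoint large zips. For MSO shapes of bounded tree-width we state a dichotomy: content
analysis with two snapshots is decidable for a shape and all its MSO refinements
exactly when the shape is narrow (Theorem~\ref{th:dichotomy}).
\item In Section~\ref{se:narrow} we show that, for two fixed narrow shapes, finite
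satisfiability of $C^2$ with unary thresholds is in NEXPTIME
(Theorem~\ref{th:upper}). The snapshots may overlap arbitrarily, and cells may have
unbounded in-degree. The main technical step is a rewiring of one snapshot against the
other (Lemma~\ref{lem:separation}).
\item In Section~\ref{se:undec} we prove undecidability for the remaining shapes of
bounded tree-width, with their zips marked by concepts. We also exhibit a narrow shape
which is undecidable with three snapshots (Theorem~\ref{th:three}).
\end{itemize}

\subsection{Running Example: Projects and Their Employees}\label{se:example}

We modify the information system of~\cite{CKSVZ} so that each project owns the list of
its employees. The shape $\nm{Prj}$ is $\nm{prjs}(\nm{pHd})$, where
\[
\begin{array}{lcl}
\nm{prjs}(p)&::=&(p=\nil\land\mathrm{emp})\ \lor\\
&&\exists p',e.\ p\mapsto[\nm{next}:p',\nm{first}:e]*\nm{emps}(e,p)*\nm{prjs}(p'),\\
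\nm{emps}(e,p)&::=&(e=\nil\land\mathrm{emp})\ \lor\\
&&\exists e'.\ e\mapsto[\nm{next}:e',\nm{wrkFor}:p]*\nm{emps}(e',p).
\end{array}
\]
A program $S$ uses $\nm{wrkFor}$ as scratch space. Its first loop sets this field to
$\nil$ everywhere and ends at a location $\ell_m$. Its second loop visits each project
$p$ and sets $\nm{wrkFor}$ to $p$ along the list of $p$. We want to prove
$\nm{wrkFor}\equiv\nm{wrkFor}_\gho$ at the end.

This is easy if the ghost heap is known to have the shape $\nm{Prj}$. The invariant says
that $\nm{pHd}$, $\nm{next}$ and $\nm{first}$ equal their ghost copies, and in
$\nm{Prj}$ they determine $\nm{wrkFor}$. Without the ghost shape, no content annotation
suffices (Section~\ref{se:needed}).

In the variant $\nm{Prj}'$, an employee has a field $\nm{contract}$ instead of
$\nm{wrkFor}$. It points to a cell of its own, whose field $\nm{proj}$ points to the
project. We will see that two snapshots of $\nm{Prj}$ are decidable, while two snapshots
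of $\nm{Prj}'$ and three snapshots of $\nm{Prj}$ are not.

\section{Logics for Several Snapshots}\label{se:logics}

\subsection{Heaps and Shapes}

All structures are finite and non-empty. Their elements are \emph{cells}, and their
relations are unary (\emph{concepts}) or binary (\emph{roles}). A \emph{heap} is a
structure with at least one role in which all roles, called \emph{fields}, are partial
functions. We represent $\nil$ by undefinedness, and variables and Boolean fields by
concepts. We leave out the infinite pool of unused cells of~\cite{CKSVZ}, whose decision
procedure also works with finite structures.

A \emph{pointer} $f(x)=y$ has \emph{source} $x$ and \emph{target} $y$. The simple
undirected graph $G(H)$ of a heap $H$ joins distinct cells which are related by a
pointer. Graph terms applied to $H$ refer to $G(H)$.

A \emph{shape} is an MSO sentence $\sigma$, identified with the class of heaps which
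satisfy it. MSO can quantify over sets of edges of a heap, since a pointer is determined
by its source and field. A large fragment of separation logic with inductive definitions
translates into shapes of bounded tree-width~\cite{IRS}. A \emph{refinement} of $\sigma$
is a shape $\sigma\land\sigma'$, where $\sigma'$ may use new concepts but no new fields.
The new concepts play the part of the concepts $P_i$ through which the shape annotations
of~\cite{CKSVZ} show their list segments to the content annotations.

\subsection{Content Formulae}

$C^2$ is first order logic with two variables and the quantifiers $\exists^{\ge k}$. We
write $k$ in unary. The description logic $\LL$ of~\cite{CKSVZ} is a fragment of $C^2$.
Its concepts are built with $\sqcap,\sqcup,\neg$ and $\exists r.C$, and its roles with
$\cup,\cap,\setminus$, inverse $r^-$ and products $C\times D$. Its formulae are Boolean
combinations of inclusions $C\sqsubseteq D$, $r\sqsubseteq s$ and functionality
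assertions $\nm{func}(r)$. We write $\forall r.C$ for $\neg\exists r.\neg C$ and
$\exists r$ for $\exists r.\top$.

\begin{definition}[Satisfiability with snapshots]
Let $\sigma_1,\dots,\sigma_k$ be shapes, with their vocabularies renamed apart, and let
$\nm{Cells}_1,\dots,\nm{Cells}_k$ be new concepts. The input of
$\Sat(\sigma_1,\dots,\sigma_k)$ is a $C^2$-sentence $\varphi$ over these symbols and any
further concepts and roles. The question is whether $\varphi$ has a model in which, for
each $i$, the relations of the $i$-th vocabulary lie within $\nm{Cells}_i$ and form on it
a heap of shape $\sigma_i$. This heap is the $i$-th \emph{snapshot}.
\end{definition}

The verification condition of~\cite{CKSVZ} for a program edge $(\ell_0,\ell)$ states that
$\nm{shp}(\ell_0)$ is inconsistent with a certain $\LL$-formula. Since ghost symbols
never change, it is sound to add the ghost copy of $\nm{shp}(\ell_{init})$ as a further
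conjunct. The result is an instance of $\Sat(\nm{shp}(\ell_0),\nm{shp}(\ell_{init}))$.

\subsection{Zips and Narrow Shapes}

\begin{definition}[Zip, narrow shape]
An \emph{$n$-zip} in a graph, $n\ge1$, is a subgraph consisting of two vertex-disjoint
trees, the \emph{rails}, and $n$ pairwise disjoint edges between them, the \emph{rungs}.
A shape is \emph{narrow} if, for some $c$, none of its heaps contains $c$ vertex-disjoint
$c$-zips.
\end{definition}

A graph with an $n$-zip as a minor contains an $n$-zip. For $n\ge2$, pruning the rails
until all their leaves are ends of rungs gives a 2-connected $n$-zip. Hence it suffices
to look for zips within blocks, and adding bridges creates none.

\begin{theorem}[Decidability]\label{th:upper}
For all fixed narrow shapes $\sigma_1$ and $\sigma_2$, $\Sat(\sigma_1,\sigma_2)$ is in
NEXPTIME. It is NEXPTIME-complete if both shapes are non-empty.
\end{theorem}

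A shape \emph{exposes zips} through two symmetric $\LL$-roles $\nm{rail}$ and $\nm{rung}$
if, in each of its heaps, these roles are the rail edges and the rungs of a possibly
empty family of disjoint zips. Every shape $\sigma$ has a refinement $\sigma^\zip$ which
does so. Add a concept $P_f$ for each field $f$, and let $\nm{rail}$ be the symmetric
closure of $\bigcup_f f\cap(P_f\times\top)$. Define $\nm{rung}$ in the same way from
further concepts, and state the required property in MSO. This refinement only adds
marks, and it excludes no heap of $\sigma$.

\begin{theorem}[Dichotomy]\label{th:dichotomy}
For a shape $\sigma$ of bounded tree-width, the following are equivalent:
\begin{enumerate}[(i)]
\item $\sigma$ is narrow.
\item $\Sat(\sigma_1,\sigma_2)$ is in NEXPTIME for all refinements $\sigma_1,\sigma_2$ of
$\sigma$.
\item $\Sat(\sigma^\zip,\sigma^\zip)$, restricted to $\LL$-formulae, is decidable.
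\end{enumerate}
Given $\sigma$ and a bound on its tree-width, it is decidable whether (i) holds.
\end{theorem}

Refinements of narrow shapes are narrow, so Theorem~\ref{th:upper} gives
(i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. We prove
(iii)$\Rightarrow$(i) in Section~\ref{se:undec} and the last claim in
Appendix~\ref{app:zips}. The general reduction uses the marks. We do not claim that
$\Sat(\sigma,\sigma)$ itself is undecidable for every $\sigma$ which is not narrow.

\subsection{Running Example: Narrow Shapes}

Every block of a heap of $\nm{Prj}$ is an edge or a \emph{fan}, that is, a path together
with a hub adjacent to all of it. One rail of a zip in a fan avoids the hub and is
therefore a subpath. It has at most three neighbours. So $\nm{Prj}$ contains no $4$-zip
and is narrow. The blocks of an ordered tree with parent and next-sibling pointers are
edges and fans as well.

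\begin{corollary}\label{cor:trees}
Finite satisfiability of $C^2$ over two unranked ordered trees, each given by its parent
and next-sibling relations, with arbitrary further concepts and roles, is
NEXPTIME-complete.
\end{corollary}

Cyclic lists nested to any depth are narrow, since their blocks are edges and cycles. So
is every shape whose heaps become forests when boundedly many cells are deleted. This
includes doubly-linked lists and lists with head pointers. In $\nm{Prj}'$, by contrast, a
project with $n\ge1$ employees gives an $n$-zip. One rail is the employee list, and the
other is the star formed by the project and the contracts. Trees with linked leaves
contain long ladders and are not narrow either.

\section{Content Analysis for Narrow Shapes}\label{se:narrow}

We prove Theorem~\ref{th:upper} in three steps. First, we replace the content formula by
labels on the cells, which each snapshot can check by itself. Second, we rewire a model
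so that the labels also certify that pointers of different snapshots differ whenever they
should. Third, we describe the edges common to both snapshots by a labelled forest, and
let one tree automaton for each snapshot recognize the forests which it can extend.

We begin by removing the few large zips which a narrow shape may contain.

\begin{lemma}\label{lem:hitting}
For every $c$ there is $w$ such that every graph without $c$ disjoint $c$-zips has
tree-width at most $w$, and has a set of at most $c(w+1)$ vertices meeting all its
$c$-zips.
\end{lemma}

The proof is in Appendix~\ref{app:zips}. Let $X$ be such a set in a heap. Each field $f$
is the union of its restriction $f'$ to the cells outside $X$ and of at most $2|X|$
products of two sets, namely $f^{-1}(x)\times\{x\}$ and $\{x\}\times\{f(x)\}$ for
$x\in X$. We substitute for $f$, in its shape and in $\varphi$, the union of a new field
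$f'$ and $2c(w+1)$ products of new concepts. The new shape requires that these unions are
partial functions, that the old shape holds on $\nm{Cells}_i$ with no relations outside
it, and that the new fields form no $c$-zip. This preserves satisfiability.

So we assume from now on that \emph{both snapshots occupy the whole universe and contain
no $c$-zip}, where $c\ge2$. Let $\Phi_i$ be the set of fields of $\sigma_i$, and let
$d=|\Phi_1|+|\Phi_2|$. \emph{Bounded} means bounded in terms of the shapes, and
\emph{exponential} means $2^{\mathrm{poly}(|\varphi|)}$.

\subsection{Profiles}\label{se:profiles}

This subsection adapts standard techniques for $C^2$~\cite{PH05,KVZ} and does not use
narrowness. We bring $\varphi$ into the normal form
\[
\forall x\forall y\,\chi\ \land\ \bigwedge_{f\in\Phi}
\text{``$f$ is a partial function with domain $D_f$''},
\]
where $\chi$ is quantifier-free and $\Phi\supseteq\Phi_1\cup\Phi_2$. To do so, repeatedly
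replace an innermost subformula $\exists^{\ge k}y\,\psi$ by a new concept $P(x)$, and add
new roles $f_1,\dots,f_k$ to $\Phi$. Require in $\chi$ that they are pairwise disjoint and
contained in $\psi$, that $P(x)\leftrightarrow\bigwedge_jD_{f_j}(x)$, and that
$\neg P(x)\land\psi\to\bigvee_jf_j(x,y)$. Finally, add what remains of $\varphi$ to
$\chi$. The word \emph{field} still refers to $\Phi_1\cup\Phi_2$ only.

Write $x\Rightarrow y$ if $x\ne y$ and $f(x)=y$ for some $f\in\Phi$. A pair of distinct
cells is \emph{two-way}, \emph{one-way} or \emph{silent} if $\Rightarrow$ holds in two,
one or no directions. A graph which can be oriented with out-degree at most $k$ is
$(2k+1)$-colourable. Hence polynomially many colours suffice to distinguish any two
distinct cells joined by a $\Rightarrow$-path of length at most two. We add concepts which
record at each cell its own colour and the colours of its $\Rightarrow$-successors. We
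add to $\chi$ that, in a non-silent pair, the colours differ and $x\Rightarrow y$ holds
iff the colour of $y$ is recorded as a successor colour at $x$. Consequently:
\begin{quote}
$(*)$ The two cells of a non-silent pair have different 1-types, and these 1-types
determine the directions in which $\Rightarrow$ holds.
\end{quote}
Here a \emph{1-type} is the atomic type of a cell, and a \emph{2-type} $\mu$ is that of an
ordered pair of distinct cells, with inverse $\mu^{-1}$. We only consider types in which
$\chi$ holds under all assignments. A 2-type \emph{starts} and \emph{ends} in a 1-type.

\begin{definition}[Profile]
A \emph{profile} $(\pi,M)$ consists of a 1-type $\pi$ and a set $M$ of 2-types which start
in $\pi$ and satisfy $x\Rightarrow y$, such that:
\begin{enumerate}[(a)]
\item for $f\in\Phi$, the number of members of $M$ containing $f(x,y)$, plus one if $\pi$
contains $f(x,x)$, is one if $\pi$ contains $D_f(x)$, and zero otherwise;
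\item no two-way member of $M$ ends in the same 1-type as another member.
\end{enumerate}
\end{definition}

There are exponentially many profiles. In a model coloured as above, each cell $x$ has a
profile $(\pi_x,M_x)$, where $M_x$ collects the types of the pairs $(x,y)$ with
$x\Rightarrow y$. From now on, a \emph{model} is a model of the normal form in which this
is so. We write $\mu_{x,f}$ for the member of $M_x$ containing $f(x,y)$, if there is one.

Now let $V$ be any finite set labelled by profiles, with $n_\pi$ cells of 1-type $\pi$.
Let $e_{\pi\pi'}$ be the number of pairs $(x,\mu)$ such that $\pi_x=\pi$ and $\mu\in M_x$
ends in $\pi'$. The labelling is \emph{balanced} if:
\begin{enumerate}[(B1)]
\item for two-way $\mu$, equally many cells $x$ have $\mu\in M_x$ and $\mu^{-1}\in M_x$;
\item for all $x$ and $\pi'$, at most $n_{\pi'}$ members of $M_x$ end in $\pi'$;
\item if no silent 2-type joins $\pi$ and $\pi'$, then $n_\pi\le1$ in the case $\pi=\pi'$,
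and $n_\pi n_{\pi'}=\max(e_{\pi\pi'},e_{\pi'\pi})$ otherwise.
\end{enumerate}
The last equation forces $\min(n_\pi,n_{\pi'})\le|\Phi|$. So balance is expressed by an
existential Presburger formula of exponential size in the numbers of cells of each
profile.

A \emph{demand} of a cell $y$ in snapshot $i$ is a pair $(f,\mu)$ such that $f\in\Phi_i$,
$\mu$ contains $f(x,y)$, and $\mu^{-1}\in M_y$. A cell $x\neq y$ \emph{serves} it if
$f(x)=y$ and $\mu_{x,f}=\mu$. A heap $H_i$ on $V$ over the $i$-th vocabulary \emph{fits}
the labelling if:
\begin{enumerate}[(F1)]
\item the concepts, loops and defined fields of each cell are those given by its 1-type,
and whenever $f(x)=y\ne x$, the fields of $\Phi_i$ between $x$ and $y$, in either
direction, are those in $\mu_{x,f}$;
\item whenever $f(x)=y\ne x$, the type $\mu_{x,f}$ ends in $\pi_y$, and if it is two-way,
then its inverse is in $M_y$;
\item every demand is served by exactly one cell.
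\end{enumerate}
Condition (F1) is first order and depends only on a bounded part of each profile, its
\emph{outline}. The outline records the concepts of the shapes, the undefined fields, the
loops, and the fields of $\Phi_1\cup\Phi_2$ in $\mu_{x,f}$ for each field $f$.

In a fitting heap, the edge of a pointer $f(x)=y\neq x$ receives the type $\mu_{x,f}$. By
(F1) and (F2), all pointers on an edge give it the same type, up to orientation. A type is
\emph{shared} if it contains fields of both $\Phi_1$ and $\Phi_2$. Two fitting heaps
\emph{agree} if every edge of shared type of either heap is an edge of the same type in
the other. A \emph{conflict} is a triple $(x,f,g)\in V\times\Phi_1\times\Phi_2$ such that
$\mu_{x,f}$ and $\mu_{x,g}$ exist and differ. Its \emph{first} and \emph{second target}
are $f(x)$ and $g(x)$.

\begin{lemma}[Gluing]\label{lem:gluing}
Let $V$ be labelled by profiles, and let $H_1,H_2$ be heaps on $V$. There is a model with
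these profiles and snapshots iff the labelling is balanced, the heaps fit it and agree,
and every conflict has two different targets.
\end{lemma}

The proof is in Appendix~\ref{app:gluing}.

\subsection{Running Example: The Ghost Shape Is Needed}\label{se:needed}

\begin{proposition}
Let a $C^2$-sentence hold at $\ell_m$ in all runs of $S$ from heaps of shape $\nm{Prj}$.
Then it also holds in a state whose current heap is reachable at $\ell_m$, but from which
$S$ ends with $\nm{wrkFor}\not\equiv\nm{wrkFor}_\gho$.
\end{proposition}

\begin{proof}
Start with many projects of two employees each, and expand the state at $\ell_m$ to a
model of the normal form. Some two projects have equal profiles and have second employees
$e,e'$ with equal profiles. Exchange the values of $\nm{wrkFor}_\gho$ at $e$ and $e'$. The
ghost heap still fits. The two edges are not shared. They are in no conflict, since $e$
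and $e'$ have no current pointers. Lemma~\ref{lem:gluing} gives the required state.\qed
\end{proof}

\subsection{Separating the Snapshots}

Neither snapshot can check alone that a conflict has different targets. One would like to
colour the two targets differently, but the pairs $\{f(x),g(x)\}$ may form an arbitrary
graph. In the running example, some employee may have moved between any two projects. We
therefore change the model. Call a profile \emph{separated} if, for all $f\in\Phi_1$ and
$g\in\Phi_2$, the types $\mu_{x,f}$ and $\mu_{x,g}$ end in different 1-types whenever they
exist and differ.

\begin{lemma}[Separation]\label{lem:separation}
There is a polynomial $s$, depending on the shapes, with the following property. If
$\varphi$ has a model with snapshots of shapes $\sigma_1,\sigma_2$, then, after
$s(|\varphi|)$ new concepts are added to the vocabulary, it has such a model in which all
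profiles are separated.
\end{lemma}

The proof, in Appendix~\ref{app:separation}, exchanges pieces of the second snapshot until
the pairs of targets form a sparse graph.

\subsection{Codes and Traces}\label{se:codes}

Let $T$ be a rooted forest whose nodes include the cells of a heap $H$, such that the two
ends of each pointer lie in the same tree. The \emph{wire} $W_y$ of a cell $y$ is the
least subtree containing $y$ and all sources of pointers to $y$. The \emph{load} of $H$ on
$T$ is the largest number of wires through a node.

If the load is at most $k$, we can give each wire one of $k$ \emph{tracks} so that wires
which meet have different tracks. Indeed, treat the wires by increasing depth of their
top nodes: the earlier wires which meet $W_y$ all contain its top node. The \emph{track
labelling} of $T$ records at each node its depth modulo $3$ and the tracks on the edge to
its parent. At a cell $x$, it also records the track of $W_x$, which $x$ \emph{owns}, and
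the track of each $W_{f(x)}$. Then $f(x)=y$ iff $y$ owns the track recorded for $f$ at $x$
and this track runs along the whole path from $x$ to $y$. We have shown:

\begin{lemma}\label{lem:tracks}
For a fixed set of fields and a fixed bound on the load, the fields are defined in the
track labelling of the undirected forest $T$ by fixed MSO formulae.
\end{lemma}

\begin{definition}[Code, trace]
A \emph{code} is a labelled rooted tree with at most two children per node. Each edge is
\emph{inner}, \emph{kept} or \emph{dropped}, as recorded in the label of its lower end.
The components formed by the inner edges are the \emph{clusters}. Each cluster contains
exactly one node marked as a cell, and a part of the label of this node is
\emph{visible}. The \emph{trace} of the code is the undirected forest on the cells, with
their visible labels, obtained by contracting the inner edges and deleting the dropped
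ones.
\end{definition}

\begin{lemma}\label{lem:load}
There is $k$, depending on $c$ and $d$, such that for every heap $H$ with at most $d$
fields and no $c$-zip:
\begin{enumerate}[(a)]
\item $H$ has load at most $k$ on every depth-first search forest of $G(H)$;
\item every forest $F\subseteq G(H)$ containing all cells is the trace of a code on which
$H$ has load at most $k$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Common traces]\label{lem:traces}
The following problem is in NP. The input consists of two nondeterministic tree automata
and an existential Presburger formula $\gamma$. The question is whether the automata
accept codes with isomorphic traces in which the numbers of cells with each visible label
satisfy $\gamma$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:zips} and~\ref{app:traces}.

\subsection{The Decision Procedure}

\begin{proof}[of Theorem~\ref{th:upper}]
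Hardness is inherited from $C^2$~\cite{PH05} by relativizing the input to a new concept.
For the upper bound, compute the normal form and add the concepts of
Lemma~\ref{lem:separation}. Take $k$ from Lemma~\ref{lem:load}.

A visible label consists of a separated profile and a track label, with $k$ tracks, for
the fields $\Phi_1\cup\Phi_2$. Through the formulae of Lemma~\ref{lem:tracks}, a trace
then defines some pointers between its cells, which we call \emph{decoded}. The codes for
snapshot $i$ also carry a track labelling of their own, for $\Phi_i$, which is not
visible. The automaton $\mathcal A_i$ checks the following.
\begin{enumerate}[(1)]
\item Each connected part of a track of the code has at most one owner, and the tracks
define a heap $H_i$ of shape $\sigma_i$ which satisfies (F1).
\item If two distinct cells form an edge of shared type in $H_i$, then the decoded
pointers between them are the fields in this type. Otherwise there are none.
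\item $H_i$ satisfies (F2) and (F3).
\end{enumerate}
Conditions (1) and (2) are fixed MSO properties of the code with profiles replaced by
outlines. So a fixed automaton checks them~\cite{TW}. For (3), the state stores two items
for each track on the current edge: a guess for the profile of the owner, and the demands
of the owner served below. The guess is verified at the owner and is used to check (F2) at
the sources. The run fails if a demand is served twice, or is still unserved at the top of
the wire. Thus $\mathcal A_i$ can be built in exponential time. We apply
Lemma~\ref{lem:traces}, with $\gamma$ expressing balance.

Suppose the answer is yes, and identify the two traces. The heaps $H_1,H_2$ fit a balanced
labelling. By (2), an edge of shared type in one heap is an edge in the other, and its two
types contain the same fields. If $f(x,y)$ is one of these, both types equal $\mu_{x,f}$.
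So the heaps agree. The targets of a conflict have different 1-types, since profiles are
separated. Lemma~\ref{lem:gluing} gives a model.

Conversely, take a model with separated profiles. The pointers on the common edges of its
snapshots form a heap with $d$ fields and no $c$-zip. Let $F$ be a depth-first search
forest of this heap, with the track labelling provided by Lemma~\ref{lem:load}(a). Since
$F$ is a subgraph of both snapshots, Lemma~\ref{lem:load}(b) gives two accepted codes with
trace $F$.\qed
\end{proof}

\section{Undecidability}\label{se:undec}

\subsection{Zips as Counters}

\begin{lemma}\label{lem:counters}
Let $\sigma$ expose zips. Suppose that, for all $m$ and $n$, some heap of $\sigma$ exposes
$m$ isomorphic zips with at least $n$ rungs. Then $\Sat(\sigma,\sigma)$ is undecidable for
$\LL$-formulae.
\end{lemma}

\begin{proof}
Consider a two-counter machine whose transitions increment, decrement or zero-test a
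counter, and never enter the initial state $q_0$. It is undecidable whether a state
$q_h\ne q_0$ is reachable from $q_0$ with both counters initially zero~\cite{Minsky}. We
use a concept $T_t$ for each transition $t$, and a concept $T_h$ for a dummy transition
$h$ with source $q_h$. Symbols of the second snapshot have the subscript $\gho$. The
formula states $\nm{Cells}_1\equiv\top$, $\nm{Cells}_2\equiv\top$ and the following.
\begin{enumerate}[(1)]
\item A concept $\nm{Act}\sqsubseteq\exists\nm{rail}$ is partitioned by the $T_t$ and
$T_h$, and also by $\nm{Even}$ and $\nm{Odd}$. Each of these concepts $C$ satisfies
$C\sqsubseteq\forall\nm{rail}.C$. Moreover,
$\nm{rail}\cap(\nm{Act}\times\top)\equiv\nm{rail}_\gho\cap(\nm{Act}\times\top)$.
\item $\nm{Tooth}\equiv\nm{Act}\sqcap\exists\nm{rung}\equiv
\nm{Act}\sqcap\exists\nm{rung}_\gho$. For $r=\nm{rung}\cup\nm{rung}_\gho$, we have
$\nm{Even}\sqsubseteq\forall r.\nm{Odd}$ and $\nm{Odd}\sqsubseteq\forall r.\nm{Even}$.
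\item A role $o$ satisfies $\nm{func}(o)$ and
$o\cup o^-\equiv\nm{rail}\cap(\nm{Act}\times\top)$, and $o\cap o^-$ is empty. For
$\nm{Pick}=\nm{Act}\sqcap\neg\exists o$, we have
$\nm{Pick}\sqcup C_1\sqcup C_2\sqsubseteq\nm{Tooth}$.
\item Let $\nm{step}=(\nm{rung}\cap(\nm{Even}\times\top))\cup
(\nm{rung}_\gho\cap(\nm{Odd}\times\top))$. For each $t\ne h$, the $\nm{step}$-successors
of $T_t$ lie in concepts $T_{t'}$ such that $t'$ starts where $t$ ends. Depending on the
operation of $t$ on counter $j$:
\[
\begin{array}{ll}
\text{increment:}&T_t\sqcap\nm{Pick}\sqsubseteq\neg C_j\sqcap\forall\nm{step}.C_j,\\
\text{decrement:}\quad&T_t\sqcap\nm{Pick}\sqsubseteq C_j\sqcap\forall\nm{step}.\neg C_j,\\
\text{zero test:}&T_t\sqsubseteq\neg C_j.
\end{array}
\]
Apart from the change in the first two lines, every cell of $T_t$ passes its membership in
$C_1$ and $C_2$ on along $\nm{step}$.
\item The union of the $T_t$ with source $q_0$ is non-empty and disjoint from
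$C_1\sqcup C_2$.
\end{enumerate}

In a model, $\nm{Act}$ is a union of rails common to both snapshots. The role $o$ orients
all edges of such a rail, with out-degree at most one. A tree has one edge fewer than it
has vertices, so each active rail has exactly one cell in $\nm{Pick}$. Let the
\emph{successor} of an even rail be the other rail of its current zip, and that of an odd
rail the other rail of its ghost zip. This is a permutation of the active rails, and
$\nm{step}$ maps the teeth of each rail bijectively to those of its successor.

Read the number of $C_j$-cells of a rail as the value of counter $j$. Starting from a rail
given by (5), the successive rails describe a run of the machine until one of them lies in
$T_h$. This must happen, since the sequence returns to its first rail and no transition
enters $q_0$.

Conversely, let a run reach $q_h$ in fewer than $2m$ steps, with counters below $n$, where
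$n\ge2$. Take a heap which exposes isomorphic zips with rails $(A_j,B_j)$,
$j\in\mathbb Z_m$, and at least $n$ rungs. Let the ghost heap be its image under the
permutation which maps each $A_j$ to $A_{j+1}$ as in an isomorphism of the zips, and fixes
all other cells. The ghost heap has the same rails and teeth, but joins $B_j$ to
$A_{j+1}$. Write the run along $A_0,B_0,A_1,B_1,\dots$, put the rest of these $2m$ rails
into $T_h$, and leave all other cells inactive.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:dichotomy}, (iii)$\Rightarrow$(i)]
Suppose that $\sigma$ is not narrow, and fix $n$. We use Courcelle's form of Parikh's
theorem~\cite{CE}: over the structures of tree-width at most $w$, the tuples of
cardinalities of the sets which satisfy an MSO formula form a semilinear set.

Consider the heaps of $\sigma^\zip$ in which each exposed zip has exactly $n$ rungs. Let
$X$ contain one cell of each exposed zip, and let $Y$ contain all their cells. The pairs
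$(|X|,|Y|)$ form a semilinear set whose first coordinate is unbounded. One of its linear
parts has a period with positive first coordinate. So there is $s$ such that $|X|$ can be
arbitrarily large with $|Y|\le s|X|$. Then at least half of the zips have at most $2s$
cells, and arbitrarily many of them are isomorphic. Hence Lemma~\ref{lem:counters} applies
to $\sigma^\zip$.\qed
\end{proof}

\subsection{Running Example: Contracts and a Third Snapshot}

The shape $\nm{Prj}'$ exposes zips without any marks. Take the symmetric closures of
$(\nm{next}\cap(\exists\nm{contract}\times\top))\cup\nm{proj}$ and of $\nm{contract}$.
Lemma~\ref{lem:counters} gives:

\begin{corollary}
$\Sat(\nm{Prj}',\nm{Prj}')$ is undecidable for $\LL$-formulae.
\end{corollary}

\begin{theorem}[Three snapshots]\label{th:three}
$\Sat(\nm{Prj},\nm{Prj},\nm{Prj})$ is undecidable for $\LL$-formulae.
\end{theorem}

\begin{proof}
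It is undecidable whether a finite set of Wang tiles has a doubly periodic
tiling~\cite{GK}. Our formula states that each snapshot occupies all cells and that each
project has exactly five employees. In snapshot $i$, consider the $\nm{first}$ pointers,
the $\nm{next}$ pointers of employees and the $\nm{wrkFor}$ pointers of last employees.
They partition the cells into hexagons, and their symmetric closure is an $\LL$-role
$h_i$. We require three symmetric, functional, total and pairwise disjoint roles
$a_1,a_2,a_3$ such that $h_i\equiv a_j\cup a_k$ whenever $\{i,j,k\}=\{1,2,3\}$.

Then $a_i^2=(a_ja_k)^3=1$, so the reflection group $W$ of the equilateral triangle acts on
the cells. Its translations form a normal subgroup $\Lambda\cong\mathbb Z^2$ with quotient
$S_3$. Fix two words in the $a_i$ which form a basis of $\Lambda$. Give each cell a tile,
and use nested $\forall$-restrictions along these words to impose the horizontal and
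vertical matching rules.

In a model, the $\Lambda$-orbit of a cell is finite and gives a doubly periodic tiling.
Conversely, given a tiling of period $n$ in both directions, take $W/n\Lambda$ as the set
of cells, with $W$ acting by right multiplication. Tile each $\Lambda$-orbit, which is an
$n\times n$ torus. The orbits of $\langle a_j,a_k\rangle$ are hexagons. Choose one cell of
each as its project, and link these projects in any order to obtain snapshot $i$.\qed
\end{proof}

\section{Related Work}

\noindent\textbf{Shape and Content.}
The logic $\LL$, the ghost symbols and the verification methodology are due
to~\cite{CKSVZ}. The closest result to ours is that of Kotek, Veith and
Zuleger~\cite{KVZ}, who combine $C^2$ with \emph{one} MSO-constrained structure of bounded
tree-width. Theorem~\ref{th:dichotomy} says when a second structure of the same shape can
be added. On classes of unbounded tree-width, MSO with edge sets is undecidable
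already~\cite{Seese}. In~\cite{KSVZ}, a description logic is extended by many reachability
assertions, which must use disjoint roles or disjoint cells. In~\cite{HPR}, an extension
of MSO is coupled with a two-variable logic through unary predicates.

\smallskip\noindent\textbf{Two-Variable Logics.}
$C^2$ is decidable over two ranked forests~\cite{CW} and over two unranked, unordered
forests~\cite{CGPW}. Both are narrow shapes. Theorem~\ref{th:upper} adds cycles, sibling
pointers and MSO constraints, and its proof does not use those results.
Corollary~\ref{cor:trees} does not cover the descendant relation, for which
see~\cite{BCK}. Je\.z, Michaliszyn and Witkowski~\cite{JMW} recently decided two-variable
logic without counting over any number of finite lists. By Theorem~\ref{th:three}, there
is no analogue for $\LL$ over nested lists with owner pointers. Lemma~\ref{lem:counters}
is in the spirit of Pratt-Hartmann's simulation of counters by two equivalence
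relations~\cite{PH15}.

\smallskip\noindent\textbf{Related Ideas.}
Profiles, colourings and linear constraints come from~\cite{PH05}, and edge exchanges are
used in~\cite{CW,KSVZ,KVZ}. Lemma~\ref{lem:assembly} below is the known description of
Parikh images of grammars~\cite{Esparza,VSS}. Graphs with few edges between any two
disjoint connected sets are studied in~\cite{KRT,BMS}. Zips count only disjoint edges,
which is what admits owner pointers.

\appendix

\section{Heaps without Large Zips}\label{app:zips}

\begin{proof}[of Lemma~\ref{lem:hitting}]
A graph with the $2\times c^2$ grid as a minor has $c$ disjoint $c$-zips. Excluding a
planar minor bounds the tree-width~\cite{RS}, which gives $w$. The rest is the usual
Erd\H{o}s--P\'osa argument. Root a tree decomposition, and take a lowest node such that
the vertices in the bags of its subtree span a $c$-zip. Every $c$-zip which meets these
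vertices meets the bag of this node. Select the bag, delete all these vertices, and
repeat. The zips found are disjoint, so there are fewer than $c$ rounds.\qed
\end{proof}

\begin{lemma}\label{lem:cut}
Let $H$ have at most $d$ fields, and let $G\supseteq G(H)$ have no $c$-zip. If $A$ and $B$
are disjoint connected sets in $G$, then the pointers between them have at most $2d(c-1)$
targets.
\end{lemma}

\begin{proof}
A maximal set of disjoint pointers from $A$ to $B$ has at most $c-1$ members. Every
pointer from $A$ to $B$ shares its source or its target with one of them. So its target is
the value of a field at one of at most $c-1$ sources. The other direction is
symmetric.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:load}]
(a) In a depth-first search forest, one end of each edge of $G(H)$ is an ancestor of the
other. Let $v\in W_y$. If $W_y$ contains the edge from $v$ to its parent, then $y$ is the
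target of a pointer between the two sides of this edge. Otherwise $y=v$, or $y$ is the
value of a field at $v$. By Lemma~\ref{lem:cut}, the load is at most
$2d(c-1)+d+1\le2dc$.

(b) Add bridges to $G(H)$ to get a connected graph $G$, and extend $F$ to a spanning tree
$T$ of $G$. The graph $G$ has no $c$-zip, so its tree-width is at most $w$. For a cell $v$,
call $\{v\}$ and the components of $T-v$ the \emph{parts at $v$}. Contracting the parts
gives a minor of $G$. Take a tree decomposition $K_v$ of this minor, of width at most $w$
and degree at most three, in which each part has a leaf of its own whose bag contains it.

Place the cell $v$ at the leaf of $\{v\}$. For each edge $uv$ of $T$, join the leaf of
$K_v$ for the part containing $u$ to the leaf of $K_u$ for the part containing $v$. This
edge is kept if $uv$ is in $F$, and dropped otherwise. The edges of the trees $K_v$ are
inner. Rooted at a leaf, the result is a code with trace $F$.

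Let a node $z$ of $K_v$ lie on the path of a pointer between distinct cells. These cells
lie in different parts at $v$, which are adjacent in the minor. The nodes whose bags
contain one of the two parts form a subtree containing both their leaves. So the bag of
$z$ contains one of the two parts. The pointers which enter or leave a part have at most
$2dc$ targets. For a component of $T-v$ this is Lemma~\ref{lem:cut}. For $\{v\}$, the
targets are among $v$ and its $d$ values, a count which includes the wire $W_v$ in any
case. So $k=2dc(w+1)$ suffices.\qed
\end{proof}

\begin{proof}[of the last claim of Theorem~\ref{th:dichotomy}]
Cost MSO extends MSO by positively occurring atoms $|X|\le N$, for one number variable
$N$. By~\cite{CL}, it is decidable whether a single value of $N$ makes a given formula
true in all finite labelled trees. The heaps of tree-width at most $w$ are the images of
labelled trees under a computable MSO interpretation in which cells are nodes~\cite{CE}.
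So the same question is decidable for these heaps. Apply this to the formula which says:
if $\sigma$ holds, then for every family of disjoint zips, either some set of at most $N$
cells meets them all, or some rail has at most $N$ ends of rungs. A suitable $N$ exists
iff $\sigma$ is narrow.\qed
\end{proof}

\section{Gluing Two Snapshots}\label{app:gluing}

\begin{proof}[of Lemma~\ref{lem:gluing}]
The conditions hold in every model. For (B3), note that by $(*)$ there are exactly
$\max(e_{\pi\pi'},e_{\pi'\pi})$ non-silent pairs between $\pi$ and $\pi'$.

Conversely, give each cell its 1-type and each edge of $H_1$ and $H_2$ its type. Suppose a
pair $(x,y)$ receives different types $\mu$ and $\nu$ from the two heaps. By $(*)$ they
have the same directions, so we may assume that both lie in $M_x$. They end in the same
1-type, so they are one-way. Then $\mu=\mu_{x,f}$ and $\nu=\mu_{x,g}$ for a conflict
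$(x,f,g)$ with equal targets, a contradiction.

Each member of $M_x$ which contains a field is now realized exactly once at $x$. This
follows from (F1) for a field leaving $x$, and from (F3) for a field entering $x$. If the
member is shared, the two heaps realize it by the same edge, since they agree. By (F2),
every type with $x\Rightarrow y$ realized at $x$ lies in $M_x$.

Next we realize the members without fields. For a two-way $\mu$, use (B1) to match the
cells having $\mu$ with those having $\mu^{-1}$. A matched pair $(x,y)$ receives no other
type, since that type would be two-way by $(*)$, and thus another member of $M_x$ ending
in $\pi_y$. For a one-way $\mu\in M_x$, use (B2) to choose a cell of the right 1-type which
is not yet a $\Rightarrow$-successor of $x$. By $(*)$, this cell never has $x$ as a
$\Rightarrow$-successor.

Now all profiles are realized exactly. By (B3), the remaining pairs can be given silent
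types. All types satisfy $\chi$, and each $f\in\Phi$ is a partial function with domain
$D_f$.\qed
\end{proof}

\section{Proof of the Separation Lemma}\label{app:separation}

We keep $H_1$, the profiles and the shared edges, and change $H_2$ by exchanging pieces. A
\emph{piece} of a connected graph is a non-empty connected set of vertices whose complement
is non-empty and connected. An exchange redirects the pointers which enter and leave two
pieces, and it must not make the targets of a conflict equal. Ranks will protect the
entering pointers, and levels the leaving ones.

\subsection{Ranks}

\begin{lemma}\label{lem:ranks}
For every $c$ there is $p$ such that, in every connected heap without a $c$-zip, the
pointers can be given ranks in $\{0,\dots,p\}$ with the following property. For each cell
$y$, there are at most $2p+1$ pairwise disjoint pieces each of which is left by a pointer
to $y$ and entered by a pointer of at least the same rank.
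\end{lemma}

\begin{proof}
We use the following theorem~\cite{DT,HJMW}: for every outerplanar graph and every graph
which becomes a forest after deleting one vertex, the 2-connected graphs with neither as a
minor have bounded path-width. The ladder with $c$ rungs is outerplanar. A path matched to
the $c$ leaves of a star becomes a forest when the centre of the star is deleted. Both are
$c$-zips. So, for some $p$, every block has a path decomposition with bags of size at most
$p$.

Fix a cell, and call the vertex of a block $B$ closest to it the \emph{top} of $B$. Each
vertex is a non-top vertex of at most one block. A vertex $y$ of $B$ occupies an interval
$I_y$ of the decomposition. Let $r_B(y)=p$ if $y$ is the top. Otherwise let $r_B(y)<p$ be
the largest number of steps in a strictly descending chain of such intervals starting at
$I_y$. A pointer to $y$ on an edge of $B$ gets rank $r_B(y)$, and loops get rank $0$.

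Let $P$ be a piece as in the statement. Any two edges between $P$ and its complement lie on
a common cycle, so they all lie in one block $B$. The set $P\cap B$ is connected. It
contains a neighbour of $y$ and a vertex $z$ with $r_B(z)\ge r_B(y)$. Hence $y$ is not the
top of $B$, and this determines $B$. Either $z$ is the top, or $I_z$ is not strictly
contained in $I_y$. In the second case, the intervals of $P\cap B$ cover an end of $I_y$.
So $P$ contains the top of $B$ or meets one of two fixed bags.\qed
\end{proof}

\subsection{Levels}

Fix a model with universe $V$. Let $F$ be a depth-first search forest of the graph of
shared edges on $V$, and give its roots a formal parent $\infty$. Let $F_u$ be the set of
descendants of $u$. A cell counts among its own descendants and ancestors.

Add a cell $\rho$ with a special profile. Add to each $H_i$ an auxiliary field which points
to $\rho$ from one cell of each component. The heaps are now connected, have at most $d$
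fields, and still have no $c$-zip. Fitting, agreement and conflicts ignore these additions.

For $u\in V$, let $O_i(u)$ be the component of $G(H_i)-F_u$ which contains the parent of
$u$, or $\rho$ if $u$ is a root. Let $P_i(u)$ be its complement, and put $b=2dc$.
\begin{enumerate}[(P1)]
\item $P_i(u)$ is a piece, and every edge between it and its complement has an end in
$F_u$. By Lemma~\ref{lem:cut}, the pointers on these edges have at most $b$ targets, which
we call the \emph{interface} of the piece.
\item If $v$ is an ancestor of $u$ and not a root, then $P_i(u)\subseteq P_i(v)$. Indeed,
$O_i(v)$ avoids $F_u$ and is connected to the parent of $u$ outside $F_u$.
\item Let $u\ne u'$ have the same parent. Then $P_i(u)$ and $P_i(u')$ are disjoint, or $u$
and $u'$ are roots and one piece strictly contains the other.
\end{enumerate}
For (P3), note that $F_{u'}$ lies within $O_i(u)$ or within $P_i(u)$, and that the second
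case needs $u$ and $u'$ to be roots. In that case, the connected set $O_i(u)\cup F_u$
contains $\rho$ and avoids $F_{u'}$, so it lies in $O_i(u')$. If instead
$F_{u'}\subseteq O_i(u)$ and $F_u\subseteq O_i(u')$, then the connected set $P_i(u)$ avoids
$F_{u'}$ and lies in $O_i(u')$.

Consider a non-auxiliary pointer of $H_i$ from $x$ to $y$, and let $r$ be the root above
$x$. Its \emph{level} is $\infty$ if $y\notin P_i(r)$. Otherwise it is the lowest ancestor
$v$ of $x$ such that $y\in P_i(v)$ and $F_v$ contains all cells of $F_r$ which point to $y$
in $H_i$. The level depends only on $r$ and $y$. Levels are computed once, in the original
heaps.
\begin{enumerate}[(L1)]
\item The pointers of $H_i$ to a cell $y$ have at most three levels.
\item The pointers of $H_i$ with source in $F_u$ and level strictly above $u$ have at most
$2b$ targets. We call the set of these targets $A_i(u)$.
\end{enumerate}
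For (L1), one possible level is $\infty$ and one belongs to the tree containing $y$. Any
other belongs to a tree of $F$ which is adjacent to $y$ and separates $y$ from $\rho$. There
is at most one such tree, since a path from $\rho$ can continue to $y$ inside the first one
it meets. For (L2), each such target is in the interface of $P_i(r)$ or of $P_i(u)$, because
$F_r\setminus F_u\subseteq O_i(u)$.

Call a conflict $(x,f,g)$ \emph{open} if its two pointers have the same level $v\ne x$ and
$g(x)\notin P_2(u)$, where $u$ is the child of $v$ above $x$. We call $v$ the \emph{level}
and $u$ the \emph{token} of the conflict.

\begin{lemma}\label{lem:closed}
There is a colouring with boundedly many colours which distinguishes the two targets of
every conflict that is not open.
\end{lemma}

\begin{proof}
Let $(x,f,g)$ be such a conflict, with targets $y_1,y_2$ and levels $v_1,v_2$. If $v_1$ is
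strictly below $v_2$, then $y_2\in A_2(v_1)$, and we orient the pair from $y_1$ to $y_2$.
The opposite case is symmetric. If $v_1=v_2=x$, then $y_2$ is the value of a field at
$v_1$, and we use the same orientation. In the remaining case, $v_1=v_2\ne\infty$ and
$y_2\in P_2(u)$ for the child $u$ of $v_2$ above $x$. By (P3), $u$ is determined by $y_2$
and $v_2$. Since $y_1\in A_1(u)$, we orient from $y_2$ to $y_1$. By (L1) and (L2), all
out-degrees are bounded.\qed
\end{proof}

\subsection{Exchanges}

Rank the pointers of $H_2$ by Lemma~\ref{lem:ranks}. A \emph{group} consists of all open
conflicts with a given token, given targets, and a given rank of the second pointer. By
(L2), each token has at most $4b^2$ groups of each rank. Give each group, and its members,
one of $N=4b^2(p+1)$ \emph{indices}. We do this so that groups with the same token have
different indices, the index determines the rank, and smaller ranks have smaller indices.
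Ranks, tokens and indices stay attached to sources and fields when $H_2$ changes.

By (P2) and (L1), the following hold in the original heap.
\begin{itemize}
\item[(I1)] The second target of an open conflict with token $u$ lies outside $P_2(u)$, and
inside $P_2(v)$ for every proper ancestor $v\in V$ of $u$.
\item[(I2)] Open conflicts with the same token and index have the same second target.
\item[(I3)] Each cell is the second target of open conflicts of at most three levels.
\item[(I4)] $H_2$ is connected, has no $c$-zip, and has the property in
Lemma~\ref{lem:ranks}. Without the additions, it satisfies $\sigma_2$ and (F1).
\end{itemize}
For each pair $(f,g)$, consider the partial function which maps $x$ to the token of
$(x,f,g)$. Together these functions have load at most $2b+1$ on $F$. Indeed, if the path
from $x$ to its token passes through $z$, then $f(x)\in A_1(z)$, and this target determines
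the level and hence the token. By Lemma~\ref{lem:tracks}, tokens are MSO-definable from a
bounded labelling of $F$.

Label $H_2$ with this labelling, the outlines, the ranks, the indices, a mark for $\rho$,
and marks for the pointers on edges of $F$. Then (I1)--(I4) are expressed by an MSO
sentence of bounded quantifier rank $q$, over a bounded vocabulary.

Let $\kappa$ be a colouring of the cells. Given a piece $P$ of $H_2$, enumerate its
interface. The \emph{signature} of $P$ consists of:
\begin{itemize}
\item the MSO type of rank $q$ of the structure formed by the labelled cells of $P$, the
pointers with source in $P$, and the interface cells as constants;
\item for each interface cell, whether it lies in $P$, its profile, its colour, and the set
of its demands which are served from $P$.
\end{itemize}
If there are exponentially many colours, there are exponentially many signatures.

Let $P$ and $P'$ be disjoint, non-adjacent pieces with the same signature, and with
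interfaces $(y_j)$ and $(y'_j)$. Their \emph{exchange} redirects to $y'_j$ every pointer to
$y_j$ which enters or leaves $P$. It redirects to $y_j$ every pointer to $y'_j$ which enters
or leaves $P'$. In effect, $P$ and $P'$ trade places in the rest of the heap.

The MSO type of structures glued along constants depends only on the types of the
parts~\cite{CE}. So the exchange preserves the rank $q$ type of the labelled heap. Each
pointer keeps the profile and the colour of its target, which preserves (F2). Each interface
cell regains exactly the services which it loses, which preserves (F3).

\subsection{The Rounds}

\begin{proof}[of Lemma~\ref{lem:separation}]
We treat the indices $t=1,\dots,N$ in order. Before round $t$, we have a heap $H_2$ and a
colouring $\kappa$ with exponentially many colours such that:
\begin{itemize}
\item[(R1)] $H_2$ fits, satisfies (I1)--(I4), and has the original pointers of shared type;
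\item[(R2)] every conflict has different targets;
\item[(R3)] $\kappa$ distinguishes the targets of every conflict which is not open or has
index below $t$.
\end{itemize}
Lemma~\ref{lem:closed} provides this for $t=1$.

In round $t$, identify the cells with distinct integers. For a group $\gamma$, let
$y_1(\gamma)$ and $y_2(\gamma)$ be its targets. Keep $\kappa$ fixed, and choose $H_2$ subject
to (R1)--(R3) so as to maximize
\[
\sum_{\gamma\text{ of index }t}y_1(\gamma)\,y_2(\gamma).
\]
From now on, the pieces $P_2(u)$ refer to this heap. Let $\Gamma$ be the graph with the edges
$\{y_1(\gamma),y_2(\gamma)\}$ for $\gamma$ of index $t$. We claim that every set $Y$ spans at
most $D|Y|$ edges of $\Gamma$, for an exponential $D$. Then $\Gamma$ is
$(2D+1)$-colourable, and refining $\kappa$ by such a colouring ends the round.

By (L1) and (I3), each cell is a target of groups of at most six levels. So it suffices to
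prove the claim for the groups of a single level $v$, and to multiply $D$ by six. Take groups
of index $t$ and level $v$ with pairwise different pairs of targets in $Y\times Y$. Their
tokens $u$ are different children of $v$, and we call $P_2(u)$ the piece of the group.

\smallskip\emph{Making the pieces disjoint.}
Discard each group whose piece contains the piece of another of these groups. By (P3), the
remaining pieces are disjoint. At most $2|Y|$ groups are discarded. To see this, let $P$ be
discarded, let $P'$ be a maximal one of our pieces strictly inside it, and let $y$ be the
second target of the group of $P'$. Then $y\notin P'$ by (I1), and $y\in P$ by (P1). Any of
our pieces $P_2(u'')$ which contains $y$ and lies strictly inside $P$ is disjoint from $P'$.
So a pointer to $y$ enters it, and $y\in F_{u''}$. There is at most one such piece. Hence $P$
is one of the two smallest of our pieces which contain $y$.

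\smallskip\emph{Protecting the entering pointers.}
Discard each group whose piece is entered by a pointer of at least the rank of index $t$. By
(I4), these are at most $(2p+1)|Y|$ groups.

\smallskip\emph{Choosing two groups.}
Suppose more than $2L|Y|$ groups remain, where $L$ is fixed below. Among them are $L$ groups
for which the positions of $y_1(\gamma)$ and $y_2(\gamma)$ in the ordered set $Y$ have the
same sum. Any two of these are \emph{inverted}: the one with the smaller first target has the
larger second target.

Let $Z$ be empty if $v=\infty$. Otherwise let $Z$ consist of $v$, the values of the fields of
$H_2$ at $v$, and the interfaces of $P_2(v)$ and $P_2(r)$, where $r$ is the root above $v$.
This set has bounded size. To a group with token $u$, attach the tuple which lists the
interface of its piece and then $A_1(u)$. It has length at most $3b$.

For a suitable exponential $L$, the pigeonhole principle and the sunflower lemma~\cite{ER}
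give $|Z|+2$ of the groups with three properties. Their pieces have the same signature. Their
second targets occupy the same position of the interface. Every cell which occurs in two of
their tuples occurs in all of them, at the same positions; we call such a cell
\emph{common}. Some two of these groups, $\gamma$ and $\gamma'$, have tuples in which every
cell of $Z$ that occurs is common.

Their pieces are not adjacent. Otherwise the target of a pointer between them would be a
common cell lying in exactly one of the two pieces, contrary to the equality of signatures.
Exchange the pieces. No pointer to a common cell changes, and so no pointer to a cell of $Z$
changes.

\smallskip\emph{The exchange preserves (R1)--(R3).}
Let $u$ be either token. Since $F$ is a depth-first search forest, a shared edge between
$P_2(u)$ and its complement joins $F_u$ to an ancestor of $v$. The target of any pointer of
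$H_2$ on it lies in $Z$. So the pointers of shared type, and with them $F$, are unchanged.
Together with the properties of exchanges, this gives (R1) and (R3).

For (R2), it remains to consider an open conflict $(x,f,g)$ of index at least $t$ whose
second pointer is changed. By its rank, this pointer does not enter either piece. So it
leaves one of them, say $P_2(u)$, and $x\in F_u$. By (I1), the token of the conflict is an
ancestor of $u$, and so $f(x)\in A_1(u)$. The new value of $g(x)$ is a cell of the other tuple
which is not common. It therefore differs from $f(x)$.

\smallskip\emph{The exchange increases the sum.}
As just seen, a group of index $t$ whose target changes has a token which is an ancestor of
one of the two tokens. If it is a proper ancestor, then the second target lies in $Z$ by (I1)
and (P2), and does not change. So only $\gamma$ and $\gamma'$ are affected, and they swap their
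second targets. As they were inverted, the sum increases. This contradiction proves the claim,
with $D=6(2L+2p+3)$.

\smallskip
The number of rounds is bounded, so the final $\kappa$ has exponentially many colours. It
distinguishes the targets of all conflicts. Remove $\rho$ and the auxiliary fields, apply
Lemma~\ref{lem:gluing}, and record $\kappa$ in binary with polynomially many new concepts. All
profiles of the resulting model are separated.\qed
\end{proof}

\section{Common Traces}\label{app:traces}

A \emph{kit} is a finite family of \emph{items}. Each item has some \emph{slots} and at most
one \emph{plug}, all with types from a finite set. The \emph{class} of an item is the type of
its plug, or $\bot$ if it has none. An \emph{assembly} is a type-preserving bijection from
plugs to slots which creates no cycle of items. Let $a_t$ be the number of plugs of type $t$,
and let $b_{s,t}$ be the number of slots of type $t$ on items of class $s$. The next lemma is
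essentially from~\cite{Esparza,VSS}.

\begin{lemma}\label{lem:assembly}
A kit has an assembly iff $a_t=\sum_sb_{s,t}$ for all $t$, and the classes can be given
heights in $\mathbb N$ such that every $t$ with $a_t>0$ has a class $s$ of smaller height with
$b_{s,t}>0$. This is an existential Presburger condition of polynomial size.
\end{lemma}

\begin{proof}
Given an assembly, take as the height of a class the least depth of its items. Conversely,
choose a type-preserving bijection with the fewest cycles. Subject to this, minimize the least
height of an item on a cycle. Suppose an item $I$ of class $t$ attains this height. Some item
$J$ of smaller height has a slot of type $t$, which is occupied by an item $I'$. Neither $J$
nor $I'$ is on a cycle. Swap the slots occupied by $I$ and $I'$. This destroys the cycle of
$I$. The item $I'$ is still on no cycle, since the same items lead to it as before. So at most
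one new cycle arises, and it passes through $I$ and $J$. This contradicts the choice of the
bijection.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:traces}]
We take the automata to run bottom-up. We may assume that each state is of one kind, inner,
kept, dropped or root, according to the edge above its node. We may also assume that the root
states are the accepting states and never occur at children. We apply
Lemma~\ref{lem:assembly} at three scales.

\smallskip\emph{Clusters.}
Fix one automaton. For a visible label $\lambda$ and a non-inner state $q$, let
$\nm{Cl}_{\lambda,q}(\bar n)$ state that there is a run on a single cluster whose cell shows
$\lambda$, whose top node has state $q$, and whose non-inner child edges have states with
multiplicities $\bar n$. This holds iff there is a multiset of transitions with four
properties. Exactly one of them yields a non-inner state, namely $q$. Exactly one reads a cell,
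and this cell shows $\lambda$. Their non-inner child states are counted by $\bar n$. They have
an assembly, with inner resulting states as plugs and inner child states as slots. So
$\nm{Cl}_{\lambda,q}$ is an existential Presburger formula of polynomial size.

\smallskip\emph{One code.}
Let $F$ be a labelled forest. Decorate each cell $v$ with non-inner states $q_v$ and $h_v$ and
a residue $\epsilon_v$ modulo $3$. Also give it a vector $\bar m_v$ of multiplicities of
dropped states. Call a neighbour of $v$ a child if its residue is $\epsilon_v+1$, and a parent
if it is $\epsilon_v-1$. The \emph{local conditions} at $v$ are:
\begin{itemize}
\item each neighbour $u$ is a child or a parent, and $h_u=h_v$;
\item either $v$ has one parent and $q_v$ is a kept state, or $v$ has no parent and $q_v=h_v$
is a dropped or root state;
\item $\nm{Cl}_{\lambda,q_v}(\bar n_v+\bar m_v)$ holds, where $\lambda$ is the label of $v$ and
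$\bar n_v$ counts the states $q_u$ of its children.
\end{itemize}
Regard each tree of $F$ as an item. Its plug is its common state $h_v$ if this is a dropped
state, and its slots are given by the sum of its vectors $\bar m_v$. The \emph{global
conditions} are that exactly one cell $v$ has a root state $q_v$, and that this kit has an
assembly.

The forest $F$ is the trace of an accepted code iff all these conditions can be met. From a
run, read off $q_v$ at the top of the cluster of $v$, read off $\bar m_v$ at its dropped child
edges, and let $\epsilon_v$ be the depth of $v$ in its tree. Conversely, expand each cell into
a cluster, join the clusters by kept edges according to $F$, and add the dropped edges
according to the assembly.

\smallskip\emph{The common forest.}
Decorate $F$ for both automata. Let $\delta_v$ consist of the label of $v$ and its two
decorations, so that $\delta_v$ has polynomially many values. Root the trees of $F$
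arbitrarily. The \emph{description} of $v$ is a vector which gives $\delta_v$, the
$\delta$-value of its upper neighbour if there is one, the number of its lower neighbours with
each $\delta$-value, and its two vectors $\bar m_v$. The descriptions which satisfy the local
conditions for both automata form a set $K$, defined by an existential Presburger formula of
polynomial size.

A multiset of descriptions comes from a forest iff it has an assembly, where the type of an
edge is the pair of $\delta$-values of its ends. The numbers $a_t$ and $b_{s,t}$ for this kit
and for the two kits of trees are sums, over all cells, of quantities definable from a
description. So are the numbers of root states and the arguments of $\gamma$. Append these
quantities to the descriptions.

It remains to decide whether some finite sum of vectors of $K$ satisfies an existential
Presburger formula of polynomial size. Piskac and Kuncak~\cite{PK} show that satisfiability of
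$\psi_0(\bar u)\land\bar u\in\{\bar x\mid\psi(\bar x)\}^*$ is in NP, where $\psi_0$ and $\psi$
are quantifier-free Presburger formulae and $^*$ is closure under finite sums. Treating the
existential variables as further coordinates, we obtain the lemma.\qed
\end{proof}

\end{document}
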